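\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,sort]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\hh}{\boldsymbol{h}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\mm}{\boldsymbol{m}}
\newcommand{\xxi}{\boldsymbol{\xi}}
\newcommand{\ttheta}{\boldsymbol{\theta}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\DeclareMathOperator{\tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Short Derivation of Generalised Score Matching\\ from Minimum Probability Flow}
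\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum probability flow and score matching both fit a model without its normalising constant. Shetty, Mahajan and Seelamantula proved that, on an open convex domain, the first objective converges to a weighted form of the second as its neighbourhoods shrink. We give a self-contained proof of their theorem that uses one estimate and no auxiliary lemmas. The discrepancy between the two objectives is governed, in the limit, by a directional derivative. This derivative is a symmetric operator, so the product rule forces it to vanish. The argument works on every open subset of $\R^{d}$. We also shorten the proof that the weight can be prescribed, and lower the smoothness it requires from $C^{2}$ to $C^{1}$.
\end{abstract}

\section{Introduction}

Many probabilistic models are specified only up to a normalising constant that is too costly to compute. \emph{Score matching} \citep{hyv05} fits such a model through the gradient of its log density. \emph{Minimum probability flow} (MPF) \citep{mpf} fits it by comparing the density at a data point with the density at neighbouring points. The constant cancels in both cases.

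On a constrained domain, score matching is usually modified by a weight that depends on position, which gives generalised score matching (GSM). Shetty, Mahajan and Seelamantula \citep{sms} explained how this weight arises from MPF. Their main theorem \citep[Theorem 4.1]{sms} states that MPF with symmetric, shrinking neighbourhoods converges to GSM, the weight being the limiting second moment of the neighbourhoods.

Most of their proof is spent on a separate computation of the limiting \emph{first} moment, which takes four lemmas. The first moment does not appear in the conclusion, so it is natural to ask whether that computation is needed.

\subsection{Contributions}

We show that it can be left out.
\begin{enumerate}[leftmargin=*]
\item \textbf{A proof with one estimate.} We prove the theorem at full strength (Theorem~\ref{thm:main}). We regard MPF and GSM as two linear operators applied to the square root of the model density. Both are symmetric, and Taylor's formula shows that their difference tends to an operator $u \mapsto \ww^{\top}\nabla u$. The identity
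\[
v\nabla(vF) - (vF)\nabla v = v^{2}\nabla F
\]
shows that a symmetric operator of this form is zero. Convexity of the domain plays no part.

\item \textbf{Short proofs of two companion results.} The extension to conditional noise-contrastive objectives becomes an application of the chain rule (Corollary~\ref{cor:nce}). A change of variables shows that the construction given in \citep{sms} for $C^{2}$ weights works for $C^{1}$ weights, which is the whole class that the theorem admits (Proposition~\ref{prop:weights}).
\end{enumerate}
The appendices contain the proofs. Appendix~\ref{app:main} is the entire proof of the theorem and does not depend on the other two.

\section{Notation}

Vectors are bold, and $\norm{\cdot}$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. We write $H_{u}$ for the Hessian of $u$ and $t_{+} = \max(t,0)$. The divergence of a matrix field $D$ is the vector with entries $(\nabla\cdot D)_{j} = \sum_{i}\partial D_{ij}/\partial x_{i}$, so that
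\begin{equation}\label{eq:product}
\nabla\cdot(D\nabla u) = (\nabla\cdot D)^{\top}\nabla u + \tr(DH_{u}).
\end{equation}
The set $\Omega\subset\R^{d}$ is non-empty and open, and $C^{k}$ means $k$ times continuously differentiable on $\Omega$. The data have density $p$ on $\Omega$, and the model is $p_{\ttheta}\propto\exp(-E_{\ttheta})$.

\section{Background and Related Work}

Given a matrix-valued weight $D$, the per-sample GSM loss is
\begin{equation}\label{eq:loss}
S(\xx;\ttheta) = \frac12\nabla E_{\ttheta}(\xx)^{\top}D(\xx)\nabla E_{\ttheta}(\xx) - \nabla\cdot\big(D(\xx)\nabla E_{\ttheta}(\xx)\big).
\end{equation}
The identity weight gives the loss of Hyv\"arinen \citep{hyv05}, and diagonal weights give the losses for non-negative data in \citep{hyv07,yu19}. Sohl-Dickstein, Battaglino and DeWeese \citep{mpf} obtained the unweighted loss from MPF on small cubes. Ceylan and Gutmann \citep{cnce} and Ryu, Shah and Wornell \citep{ryu} obtained it as a small-noise limit of the population objective of conditional noise-contrastive estimation (CondNCE).

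For general symmetric neighbourhoods, the only earlier proof known to us is that of \citep{sms}. It expands $\exp(-E_{\ttheta}/2)$ to second order and bounds the remainder. The resulting limit contains a first moment $\bb$, and Lemma B.4 of that paper shows that $\bb = \frac12\nabla\cdot D$. The lemma symmetrises a double integral against a test function, expands the test function, and bounds a second remainder. That bound must account for pairs of points of which only one lies in the support, and it uses an enlarged compact set (Lemma B.1). Lemmas B.2 and B.3 then turn the weak identity into a pointwise one.

We keep from \citep{sms} the substitution $\exp(-E_{\ttheta}/2)$, and we also use Fubini's theorem and integration by parts. Lemmas B.1--B.3 are standard facts, so the substantive saving is the analysis in Lemma B.4. We express symmetry by an exact identity between operators, whose limit is already supplied by the first expansion. There is then no second remainder. The integrand in this identity vanishes unless both points lie in the support, so there are no straddling pairs to account for either.

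\paragraph{Further related work.}
The tools come from the theory of diffusions. Deducing convergence of generators from convergence of two moments, as in our Step 1, is standard; see Stroock and Varadhan \citep[Section 11.2]{sv} and, for graph Laplacians, Ting, Huang and Jordan \citep[Theorem 2]{thj}. That symmetry of a diffusion generator determines its drift goes back to Kolmogorov \citep{kol}; see also \citep[Chapter 4]{pav}. Our Steps 2 and 3 are a local form of that principle. The rescaling in Appendix~\ref{app:weights} is the usual one for local limits of nonlocal diffusions \citep{cerw,alfaro}. Our contribution is the shorter route to the theorem of \citep{sms}. None of these results is assumed below.

\section{GSM Construction}

We use the setting and the assumption labels of \citep{sms}. For $r\in(0,1]$, let $g_{r}:\Omega\times\Omega\to[0,\infty)$ be a measurable \emph{connectivity function} and let $q(r)>0$. The mass and the first two moments of $g_{r}$ are
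\begin{gather*}
\mathcal{C}(\xx;r) = \int_{\Omega}g_{r}(\yy,\xx)\dd\yy,\qquad
\mm_{1,r}(\xx) = \int_{\Omega}g_{r}(\yy,\xx)(\yy-\xx)\dd\yy,\\
M_{2,r}(\xx) = \int_{\Omega}g_{r}(\yy,\xx)(\yy-\xx)(\yy-\xx)^{\top}\dd\yy.
\end{gather*}
After subtracting the mass and dividing by $q(r)/4$, the per-sample MPF loss becomes
\[
\Psi(\xx,\ttheta;r) = \frac{4}{q(r)}\int_{\Omega}g_{r}(\yy,\xx)\Big(e^{(E_{\ttheta}(\xx)-E_{\ttheta}(\yy))/2}-1\Big)\dd\yy.
\]
In the following assumptions, $K$ ranges over the compact subsets of $\Omega$. Limits in $r$ are always taken as $r\to0$.
\begin{enumerate}[label=(A\arabic*)]
\item For all small $r$, $|\Psi(\cdot,\ttheta;r)|$ is bounded $p$-almost everywhere by a $p$-integrable function that does not depend on $r$.
\item $g_{r}(\yy,\xx) = g_{r}(\xx,\yy)$. For each $K$ and each sufficiently small $r$, the mass $\mathcal{C}(\cdot\,;r)$ is bounded on $K$.
\item For each $K$ there are numbers $\delta_{r}(K)\to0$ such that $\xx\in K$ and $g_{r}(\yy,\xx)>0$ imply $\norm{\yy-\xx}\le\delta_{r}(K)$.
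\item $M_{2,r}/q(r)\to D$ uniformly on each $K$, where $D$ is a $C^{1}$ field of symmetric positive-definite matrices.
\item $\mm_{1,r}/q(r)\to\bb$ uniformly on each $K$, where $\bb$ is a continuous vector field.
\end{enumerate}
The two operators that we compare are
\[
\G_{r}u(\xx) = \frac{1}{q(r)}\int_{\Omega}g_{r}(\yy,\xx)\big(u(\yy)-u(\xx)\big)\dd\yy
\qquad\text{and}\qquad
\G u = \frac12\nabla\cdot(D\nabla u).
\]

\begin{theorem}\label{thm:main}
Assume (A2)--(A5), and let $E_{\ttheta}\in C^{2}$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\G_{r}F(\xx)\to\G F(\xx)$ for every $F\in C^{2}$ and every $\xx\in\Omega$;
\item $\Psi(\xx,\ttheta;r)\to S(\xx;\ttheta)$ for every $\xx\in\Omega$, where $S$ is the loss \eqref{eq:loss};
\item if (A1) also holds, then $\E_{\xx\sim p}[\Psi(\xx,\ttheta;r)]\to\E_{\xx\sim p}[S(\xx;\ttheta)]$.
\end{enumerate}
\end{theorem}

For convex $\Omega$, parts (b) and (c) are exactly \citep[Theorem 4.1]{sms}.

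\begin{remark}
The identity $\bb = \frac12\nabla\cdot D$, on which the original proof rests, is now a consequence: it is part (a) for the coordinate functions.
\end{remark}

Other choices of $F$ give other objectives. For $f:(0,\infty)\to\R$, put $\mathcal{H}_{f}(z) = -f'(1/z)+zf'(z)-f(z)$. The $f$-CondNCE loss of \citep{ryu}, normalised as in \citep[Appendix G]{sms}, is
\[
\Psi_{f}(\xx,\ttheta;r) = \frac{1}{f''(1)q(r)}\int_{\Omega}g_{r}(\yy,\xx)\left[\mathcal{H}_{f}\left(\frac{p_{\ttheta}(\yy)}{p_{\ttheta}(\xx)}\right)+f(1)\right]\dd\yy.
\]
The next statement is \citep[Theorem G.1]{sms}, which is proved there by a further remainder estimate.

\begin{corollary}\label{cor:nce}
Assume (A2)--(A5), let $E_{\ttheta}\in C^{2}$, and let $f$ be three times continuously differentiable with $f''(1)>0$. Then $\Psi_{f}(\xx,\ttheta;r)\to S(\xx;\ttheta)$ for every $\xx\in\Omega$. If $\Psi_{f}$ satisfies (A1), the expectations under $p$ converge as well.
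\end{corollary}

It remains to ask which weights occur. Let $A$ be a field of symmetric positive-definite matrices on $\Omega$, let $c:\Omega\to(0,\infty)$, and let $\varepsilon(r)>0$ satisfy $\varepsilon(r)\to0$ and $\varepsilon(r)/r\to\infty$. The midpoint connectivity of \citep{sms} is
\begin{equation}\label{eq:midpoint}
g_{r}(\yy,\xx) = \kappa\left(\frac{\xx+\yy}{2},\frac{\yy-\xx}{r}\right)\mathbf{1}_{\{\norm{\yy-\xx}\le\varepsilon(r)\}},
\qquad
\kappa(\zz,\xxi) = c(\zz)\,e^{-\xxi^{\top}A(\zz)\xxi/2}.
\end{equation}
To cover non-convex domains, we set $\kappa(\zz,\xxi)=0$ for $\zz\notin\Omega$.

\begin{proposition}\label{prop:weights}
If $A$ and $c$ are $C^{1}$, then \eqref{eq:midpoint} satisfies (A2)--(A5) with $q(r) = (2\pi)^{d/2}r^{d+2}$ and $D = c\,(\det A)^{-1/2}A^{-1}$.
\end{proposition}

\begin{remark}
For convex $\Omega$ and $A,c\in C^{2}$, this is \citep[Proposition 4.3]{sms}. The choice $A = D^{-1}$, $c = (\det D)^{-1/2}$ made there now produces every weight allowed by (A4). As in \citep{sms}, (A1) remains a separate condition involving the data and the model.
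\end{remark}

\section{Conclusions}

The convergence of MPF to GSM follows from one Taylor estimate and the symmetry of two operators. The argument takes place in a small ball, so the shape of the domain is irrelevant, and the weights obtained under (A2)--(A5) are exactly the $C^{1}$ symmetric positive-definite ones. The boundary matters when the limit is to be identified with a weighted Fisher divergence. That is a separate result \citep[Proposition 4.1]{sms}, which we have not revisited.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Fix $\xx_{0}\in\Omega$. Let $B$ and $B'$ be the closed balls about $\xx_{0}$ of radii $\rho$ and $2\rho$, with $\rho>0$ so small that $B'\subset\Omega$. We consider only $r$ so small that $\delta_{r}(B)\le\rho$ and $\mathcal{C}(\cdot\,;r)$ is bounded on $B$. Put $\ww = \bb-\frac12\nabla\cdot D$, which is continuous.

\medskip\noindent\textbf{Step 1: in the limit, $\G_{r}-\G$ has order one.}
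Let $u\in C^{2}$. Since $H_{u}$ is uniformly continuous on $B'$, Taylor's formula gives numbers $\omega_{r}\to0$ such that, for all $\xx\in B$ and $\norm{\hh}\le\delta_{r}(B)$,
\[
\left|u(\xx+\hh)-u(\xx)-\hh^{\top}\nabla u(\xx)-\tfrac12\hh^{\top}H_{u}(\xx)\hh\right|\le\omega_{r}\norm{\hh}^{2}.
\]
By (A3), we may put $\hh = \yy-\xx$ and integrate against $g_{r}(\yy,\xx)\dd\yy/q(r)$. On $B$, this gives
\[
\left|\G_{r}u-\frac{\mm_{1,r}^{\top}\nabla u}{q(r)}-\frac{\tr(M_{2,r}H_{u})}{2q(r)}\right|\le\omega_{r}\frac{\tr M_{2,r}}{q(r)}.
\]
By (A4) and (A5), $\G_{r}u\to\bb^{\top}\nabla u+\frac12\tr(DH_{u})$ uniformly on $B$. In view of \eqref{eq:product}, this says that
\begin{equation}\label{eq:first-order}
(\G_{r}-\G)u\to\ww^{\top}\nabla u\qquad\text{uniformly on }B.
\end{equation}

\noindent\textbf{Step 2: $\G_{r}$ and $\G$ are symmetric.}
If $u,v\in C^{2}$ vanish outside $B$, then
\begin{align*}
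\int_{B}(v\,\G_{r}u-u\,\G_{r}v)\dd\xx
&= \frac{1}{q(r)}\int_{B}\int_{B}g_{r}(\yy,\xx)\big(v(\xx)u(\yy)-u(\xx)v(\yy)\big)\dd\yy\dd\xx = 0,\\
\int_{B}(v\,\G u-u\,\G v)\dd\xx
&= \frac12\int_{B}\nabla\cdot(vD\nabla u-uD\nabla v)\dd\xx = 0.
\end{align*}
The double integral is zero by Fubini's theorem: by (A2), its integrand is absolutely integrable and changes sign when $\xx$ and $\yy$ are exchanged. The second line uses $D = D^{\top}$ and the fact that the divergence of a compactly supported $C^{1}$ field has integral zero.

\medskip\noindent\textbf{Step 3: the first-order term vanishes.}
Subtract the two identities and let $r\to0$. By \eqref{eq:first-order},
\[
\int_{B}\ww^{\top}(v\nabla u-u\nabla v)\dd\xx = 0.
\]
Given $F\in C^{2}$, take $v(\xx) = (\rho^{2}-\norm{\xx-\xx_{0}}^{2})_{+}^{3}$ and $u = vF$. Both are $C^{2}$ and vanish outside $B$, and $v\nabla u-u\nabla v = v^{2}\nabla F$. Hence
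\[
\int_{B}v^{2}\,\ww^{\top}\nabla F\dd\xx = 0.
\]
Divide by $\int_{B}v^{2}\dd\xx$ and let $\rho\to0$. By continuity, $\ww^{\top}\nabla F$ vanishes at $\xx_{0}$. Now \eqref{eq:first-order} with $u = F$ gives $\G_{r}F(\xx_{0})\to\G F(\xx_{0})$, which proves (a).

\medskip
For (b), take $F = \exp(-E_{\ttheta}/2)$, so that $\nabla F = -\frac12F\nabla E_{\ttheta}$. At every point of $\Omega$,
\[
\Psi = \frac{4\,\G_{r}F}{F}\longrightarrow\frac{4\,\G F}{F}
= -\frac{\nabla\cdot(FD\nabla E_{\ttheta})}{F}
= \frac12\nabla E_{\ttheta}^{\top}D\nabla E_{\ttheta}-\nabla\cdot(D\nabla E_{\ttheta}).
\]
Part (c) follows from (b) and (A1) by dominated convergence.
\end{proof}

\section{Proof of Corollary \ref{cor:nce}}

\begin{proof}
Put $\gamma(t) = \mathcal{H}_{f}(e^{t})$. Then $\gamma$ is twice continuously differentiable and $\gamma'(t) = e^{-t}f''(e^{-t})+e^{2t}f''(e^{t})$. Thus
\[
\gamma(0) = -f(1),\qquad\gamma'(0) = 2f''(1),\qquad\gamma''(0) = f''(1).
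\]
Fix $\xx$ and apply Theorem~\ref{thm:main}(a) to $F(\yy) = \gamma\big(E_{\ttheta}(\xx)-E_{\ttheta}(\yy)\big)$. At the point $\xx$, the chain rule gives
\[
f''(1)\Psi_{f} = \G_{r}F\longrightarrow\G F
= \frac{\gamma''(0)}{2}\nabla E_{\ttheta}^{\top}D\nabla E_{\ttheta}-\frac{\gamma'(0)}{2}\nabla\cdot(D\nabla E_{\ttheta})
= f''(1)S.
\]
Dominated convergence gives the claim about expectations.
\end{proof}

\section{Proof of Proposition \ref{prop:weights}}\label{app:weights}

\begin{proof}
The function $g_{r}$ is measurable and symmetric, and (A3) holds with $\delta_{r}(K) = \varepsilon(r)$. Fix a compact $K\subset\Omega$ and a compact neighbourhood $K'\subset\Omega$ of $K$. Take $r$ so small that $K'$ contains all points within distance $\varepsilon(r)$ of $K$. On $K'$, the functions $A$, $c$ and their first derivatives are bounded, and $A$ is uniformly positive-definite. Hence there are $L,\lambda>0$ with
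\begin{equation}\label{eq:gauss}
\kappa(\zz,\xxi)+\norm{\nabla_{\zz}\kappa(\zz,\xxi)}\le Le^{-\lambda\norm{\xxi}^{2}}
\qquad\text{for }\zz\in K',\ \xxi\in\R^{d}.
\end{equation}
In particular, $\mathcal{C}(\cdot\,;r)$ is bounded on $K$, which completes (A2).

For $\xx\in K$, substitute $\yy = \xx+r\xxi$ in the two moments, and let $U_{r} = \{\norm{\xxi}\le\varepsilon(r)/r\}$. The function $\kappa(\xx,\xxi)\xxi$ is odd in $\xxi$, so it can be subtracted from the integrand of the first moment. We obtain
\begin{align*}
\frac{M_{2,r}(\xx)}{r^{d+2}} &= \int_{U_{r}}\kappa\big(\xx+\tfrac r2\xxi,\xxi\big)\,\xxi\xxi^{\top}\dd\xxi,\\
\frac{\mm_{1,r}(\xx)}{r^{d+2}} &= \int_{U_{r}}\frac{\kappa(\xx+\frac r2\xxi,\xxi)-\kappa(\xx,\xxi)}{r}\,\xxi\dd\xxi
= \int_{U_{r}}\xxi\xxi^{\top}\int_{0}^{1/2}\nabla_{\zz}\kappa(\xx+tr\xxi,\xxi)\dd t\dd\xxi.
\end{align*}
Extend both integrands by zero outside $U_{r}$. Each fixed $\xxi$ lies in $U_{r}$ for small $r$. Since $\kappa(\cdot,\xxi)$ and $\nabla_{\zz}\kappa(\cdot,\xxi)$ are uniformly continuous on $K'$, both integrands converge at $\xxi$, uniformly in $\xx\in K$. By \eqref{eq:gauss}, they are bounded in norm by $L\norm{\xxi}^{2}e^{-\lambda\norm{\xxi}^{2}}$. Dominated convergence, applied to the supremum over $\xx\in K$ of the distance between each integrand and its limit, gives
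\[
\frac{M_{2,r}(\xx)}{r^{d+2}}\to\int_{\R^{d}}\kappa(\xx,\xxi)\,\xxi\xxi^{\top}\dd\xxi,
\qquad
\frac{\mm_{1,r}(\xx)}{r^{d+2}}\to\frac12\int_{\R^{d}}\xxi\xxi^{\top}\nabla_{\zz}\kappa(\xx,\xxi)\dd\xxi,
\]
uniformly on $K$. The first limit is the Gaussian integral $(2\pi)^{d/2}c\,(\det A)^{-1/2}A^{-1}$, which is $C^{1}$, symmetric and positive-definite. This proves (A4). The second limit is continuous in $\xx$, again by \eqref{eq:gauss} and dominated convergence, which proves (A5).
\end{proof}

\end{document}
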